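# Tight Limits on the Traffic-Aware Residual Rate of Weighted Round-Robin Schedulers under Variable Packet Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a weighted round-robin server of rate $C$, interleaved or not. Some cross-flows are token-bucket constrained, with total load $\rho<1$, and the packet sizes of each vary by a factor of at most $\theta$. Constantin, Nikolaus and Schmitt proposed a leftover service curve, WRR M, that gives the flow of interest its weighted share of the capacity $C(1-\rho)$. This curve was later found to be invalid for variable packet sizes. We determine how much of it can be recovered.

If the remaining flows may be arbitrarily bursty, the correct capacity, in the worst case over weights and numbers of flows, is $C(1-\rho)^\theta$. With $m$ constrained flows, the exact worst-case loss factor is $\big(\theta-(\theta-1)(1-\rho)^{1/m}\big)^m$. We prove a closed-form service curve with this rate. We also construct stable systems, with large but finite bursts, whose delays exceed the WRR M bound by any smaller factor. As a consequence, for $\theta>1$ and token buckets, each term of WRR M becomes valid, up to a burst-independent penalty, when the capacity is multiplied by $1-(\theta-1)\theta^{-\theta/(\theta-1)}$. No larger multiplier works.

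## 1 Introduction

Weighted round robin (WRR) [KSC91] divides a link by counting packets. The share of a flow therefore depends on the packet sizes that it and its competitors happen to use. The same holds for interleaved weighted round robin (IWRR). Network calculus [LBT01, BBLC18] summarizes what a flow can nevertheless rely on by a leftover service curve. For unconstrained cross-traffic, the best strict service curves of both schedulers are known [TLBB21].

Constraints on the cross-traffic should help, because a slow flow cannot use all of its turns. Under generalized processor sharing (GPS), any set of cross-flows may be removed from the competition at the price of subtracting their arrival curves from the service [PG93, BL18]. Bouillard extended this principle to bandwidth-sharing policies such as deficit round robin [Bou21]; see also [TLB22].

Constantin, Nikolaus and Schmitt [CNS22] applied it to (I)WRR and called the resulting curve *WRR M*. In their experiments, it was less sensitive to the packet size range than earlier curves. However, the argument fails for variable packet sizes. Corrected analyses appear in their erratum [CNS-E] and in [Bou]. To our knowledge, it has remained open how far below WRR M a correct analysis may have to stay.

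Let $\theta$ bound the ratio between the largest and the smallest packet of a cross-flow. One might expect to lose a factor of at most $\theta$. We show that $\theta$ enters as an *exponent*. A flow that spends its turns on small packets can build up a queue of large ones. Sending these lengthens the rounds, which lets a second flow build up a queue, and so on.

For constrained flows of total load $\rho<1$, define

$$
K_m(\theta,\rho):=\Big(\theta-(\theta-1)(1-\rho)^{1/m}\Big)^m,
\qquad
K_\infty(\theta,\rho):=(1-\rho)^{1-\theta}.
\tag{1}
$$

Our results, all for a single server, are as follows.

- **WRR M is a ceiling.** For concave arrival curves and convex service, no leftover service curve exceeds it by more than two rounds of data (Theorem 4).
- **A fraction $1/K_m$ of its rate is guaranteed.** This holds for every term of WRR M that subtracts $m$ token-bucket flows from a rate-latency service curve. The arrivals of the other flows are arbitrary (Theorem 7).
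- **The factor $K_m$ is optimal for all $m$, $\theta>1$ and $0<\rho<1$.** Packet delays in stable systems with large bursts approach it. Plain round robin with many flows approaches $K_\infty$ (Theorem 9). These examples limit every correct analysis, including [CNS-E, Bou].
- **The capacity needed to repair WRR M has a closed form.** For $\theta>1$, up to a burst-independent penalty, the optimal multiplier is $\kappa(\theta)=1-(\theta-1)\theta^{-\theta/(\theta-1)}$. It repairs each term for token buckets and rate-latency service. If the flow of interest has a constant packet size, it repairs the whole strict service curve for concave arrivals and convex service (Corollary 10).

Section 2 fixes the notation and Section 3 reviews earlier results. Section 4 contains the new theorems and their proofs. Section 5 evaluates them numerically, and Section 6 concludes.

## 2 Network Calculus Background

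Flows $f_j$, $j\in\mathcal N=\{1,\dots,n\}$, share a lossless server that is initially empty. The flow of interest is $f_i$. Let $A_j(t)$ and $D_j(t)$ be the data of $f_j$ that arrive and depart in $[0,t)$. Packets arrive whole, so $A_j$ is a left-continuous step function. Data leave as they are transmitted, so $D_j$ is continuous.

We write $D_j(s,t)=D_j(t)-D_j(s)$. A set as a subscript denotes a sum, as in $r_S=\sum_{j\in S}r_j$, unless the symbol is defined otherwise.

An interval $(s,t]$ is a *backlogged period* of $f_j$ if $A_j>D_j$ throughout. The *last empty time* of $f_j$ up to $t$ is $s=\sup\{u\le t:A_j(u)=D_j(u)\}$. It satisfies $A_j(s)=D_j(s)$, and $(s,t]$ is a possibly empty backlogged period. The same terms apply to the aggregate of all flows.

**Definition 1 (Arrival and Service Curves).** Let $\alpha$ and $\beta$ be nonnegative and nondecreasing.

- A flow has *arrival curve* $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$.
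- It receives *service curve* $\beta$ if $D(t)\ge\inf_{0\le u\le t}\{A(u)+\beta(t-u)\}$ for all $t$.
- It receives *strict service curve* $\beta$ if $D(s,t)\ge\beta(t-s)$ in every backlogged period $(s,t]$.

Every strict service curve is a service curve. A *leftover* service curve for $f_i$ must hold on all sample paths allowed by the assumptions on the server and the cross-flows, whatever $f_i$ sends.

We use token buckets $\gamma_{r,b}(t)=b+rt$ and rate-latency curves $\beta_{R,T}(t)=R[t-T]^+$. Concave arrival curves and convex service curves are taken to be finite and continuous on $[0,\infty)$, with $\beta(0)=0$.

**Theorem 2 (Delay Bound [LBT01]).** If a FIFO flow has arrival curve $\gamma_{r,b}$ and receives service curve $\beta_{R,T}$ with $r\le R$, its delay is at most $T+b/R$.

## 3 State of the Art on (I)WRR and the Remaining Gap

### 3.1 Basics on (I)WRR

Flow $f_j$ has a FIFO queue, a positive integer weight $w_j$, and packet sizes in $[l_j^{\min},l_j^{\max}]$ with $l_j^{\min}>0$.

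A *cyclic scheduler* repeatedly scans a fixed list of slots, $w_j$ of which belong to $f_j$. At a slot of $f_j$, it transmits one packet of $f_j$ if there is one. Otherwise it skips the slot in zero time. Packets arriving at a decision instant are queued before the decision.

WRR lists the slots of each flow consecutively, whereas IWRR spreads them out. All our results hold for every cyclic scheduler. We put

$$
q_j:=w_jl_j^{\min},\qquad p_j:=w_jl_j^{\max},\qquad Q_M:=\sum_{k\in M\setminus\{i\}}p_k\quad(i\in M\subset\mathcal N).
$$

### 3.2 Network calculus analysis of (I)WRR

The following counting argument underlies the known curves [BBLC18, TLBB21, CNS22]. We include it in the form that we need.

**Lemma 3 (Counting Packets).** Let $f_j$ be backlogged in $(s,t]$, and let another flow $f_k$ transmit $c$ packets, wholly or partly, in $(s,t)$. Then $f_j$ transmits at least $w_j(c/w_k-1)$ packets entirely within $[s,t]$. In particular,

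$$
D_k(s,t)\le p_k\left(\frac{D_j(s,t)}{q_j}+1\right).
\tag{2}
$$

*Proof.* Assume $c\ge1$. From the first to the last of these $c$ packets, the scheduler passes through the whole list at least $\lfloor (c-1)/w_k\rfloor\ge c/w_k-1$ times. All slots of $f_j$ in between are used, and their transmissions lie in $[s,t]$. Inequality (2) follows from $D_k(s,t)\le c\,l_k^{\max}$. ∎

### 3.3 The case of constrained cross-traffic

For an aggregate strict service curve $\beta$ and arrival curves $\alpha_k$, the curve WRR M of [CNS22] is

$$
\beta^{\mathrm{WRR\,M}}(t)=\max_{i\in M\subset\mathcal N}\ \frac{q_i}{q_i+Q_M}\Big[\beta(t)-\sum_{k\notin M}\alpha_k(t)-Q_M\Big]^+ .
\tag{3}
$$

Throughout, $S:=\mathcal N\setminus M$ is the set of subtracted flows. Suppose that $\beta=\beta_{C,T}$, that $\alpha_j=\gamma_{r_j,b_j}$ for $j\in S$, and that $\rho:=r_S/C<1$. The term for $M$ then promises the rate and the delay bound

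$$
R_M:=\frac{q_i}{q_i+Q_M}\,C(1-\rho),
\qquad
d_M(b_i):=\frac{CT+b_S+Q_M}{C(1-\rho)}+\frac{b_i}{R_M}.
\tag{4}
$$

The delay bound refers to a flow of interest with token bucket $\gamma_{r_i,b_i}$ and $r_i\le R_M$. Neither quantity depends on the arrivals of the cross-flows in $M$.

The derivation of (3) treats (2) as a bandwidth-sharing inequality. That notion requires one weight per flow, whereas a flow enters (2) with $q_j$ or $p_j$ depending on its role. The corrected analyses use weaker notions, called resource-segregating policies [CNS-E] and imperfect bandwidth sharing [Bou]. We ask how close to (4) *any* analysis can come.

## 4 Tight Limits on Service Curves for (Interleaved) Weighted Round Robin

### 4.1 WRR M is a ceiling

We first transfer the greedy scenario of GPS [PG93, BL18] to packets.

**Theorem 4 (Upper Limit on Leftover Service Curves).** Let a cyclic scheduler have a convex strict service curve $\beta$. Let every cross-flow have a concave arrival curve with $\alpha_j(0)\ge l_j^{\max}$. Then every leftover service curve $\beta'$ for $f_i$ satisfies

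$$
\beta'\le\beta^{\mathrm{WRR\,M}}+q_i+2Q_{\mathcal N}.
$$

*Proof.* Define

$$
G(t):=\max_{M\ni i}\frac{\beta(t)-\alpha_{\mathcal N\setminus M}(t)}{q_i+Q_M},\qquad h_j:=\min\{p_jG,\alpha_j\}.
$$

The function $G$ is convex, and $G(0)=0$. For every $M$ we have $(q_i+Q_M)G+\alpha_{\mathcal N\setminus M}\ge\beta$, with equality at a maximizer. Hence

$$
q_iG+\sum_{j\ne i}h_j=\beta .
\tag{5}
$$

Moreover, $p_jG-h_j=[p_jG-\alpha_j]^+$ is convex, nonnegative and zero at $0$. It is therefore nondecreasing.

Fix $t_1$ and consider the following sample path.

- The capacity in $[0,t]$ is exactly $\beta(t)$. This is admissible because $\beta$ is superadditive.
- At time $0$, flow $f_i$ releases more than $\beta(t_1)$ data in packets of minimum size.
- Each cross-flow sends packets of size $l=l_j^{\max}$, with $A_j(t)=l\lceil\alpha_j(t)/l\rceil-l$ for $t>0$.

The cross-flows are admissible because $A_j\le\alpha_j$ and, by concavity, $\alpha_j(t)-\alpha_j(s)+l\le\alpha_j(t-s)$.

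Put $V:=D_i/q_i$, and let $t$ maximize $V-G$ on $[0,t_1]$. For $j\ne i$, let $s$ be the last empty time of $f_j$ up to $t$. Then $D_j(s)=A_j(s)\ge h_j(s)-p_j$, also when $s=0$. Lemma 3, with the packet sizes of this sample path, and the choice of $t$ give

$$
D_j(s,t)\ge p_j\big(V(t)-V(s)-1\big)\ge p_j\big(G(t)-G(s)-1\big)\ge h_j(t)-h_j(s)-p_j .
$$

Thus $D_j(t)\ge h_j(t)-2p_j$. The departures of all flows sum to $\beta(t)$, so (5) yields $q_i(V(t)-G(t))\le2Q_{\mathcal N}$. Consequently,

$$
D_i(t_1)\le q_iG(t_1)+2Q_{\mathcal N}\le\beta^{\mathrm{WRR\,M}}(t_1)+q_i+2Q_{\mathcal N}.
$$

Finally, for every $u>0$, the value $A_i(u)$ equals the initial batch, which exceeds $D_i(t_1)$. The service curve property therefore forces $\beta'(t_1)\le D_i(t_1)$. ∎

### 4.2 The rate that can be guaranteed

In this subsection, the server is a cyclic scheduler with strict service curve $\beta_{C,T}$. As in the GPS analyses [PG93] and [BL18, Theorem 2], we compare flows with dedicated links.

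Let the system be empty at $t_0$ and backlogged in $(t_0,t_1]$. For reference rates $a_j\ge0$ and $t\in[t_0,t_1]$, define the *lags*

$$
z_j(t):=\inf_{t_0\le u\le t}\{A_j(u)+a_j(t-u)\}-D_j(t),\qquad
z_0(t):=\inf_{t_0\le u\le t}\{D_{\mathcal N}(u,t)-C(t-u)\}.
$$

The definitions give three facts:

- $-CT\le z_0\le0$.
- $z_j(t)\le0$ whenever $A_j(t)=D_j(t)$.
- $z_j\ge-b_j$ if $f_j$ has arrival curve $\gamma_{a_j,b_j}$.

For $s\le t$, restricting the infima to $u\le s$ shows that

$$
z_j(t)-z_j(s)\le a_j(t-s)-D_j(s,t),\qquad z_0(t)-z_0(s)\le D_{\mathcal N}(s,t)-C(t-s).
\tag{6}
$$

For $U\subset\mathcal N$, the sum $Z^U:=z_0+\sum_{j\in U}z_j$ therefore satisfies

$$
Z^U(t)-Z^U(s)\le D_{\mathcal N\setminus U}(s,t)-(C-a_U)(t-s).
\tag{7}
$$

**Lemma 5 (Bounded Total Lag).** Suppose that $\tau>0$ satisfies $a_j\tau\le q_j$ for all $j\in U$, and $p_{\mathcal N\setminus U}\le(C-a_U)\tau$. Then $Z^U\le a_U\tau$ on $[t_0,t_1]$.

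*Proof.* If $a_U=C$, then $U=\mathcal N$, and (7) gives $Z^U\le Z^U(t_0)=0$. So let $a_U<C$.

The function $Z^U$ is bounded above by $a_U(t_1-t_0)$. Given $\varepsilon>0$, choose $t$ with $Z^U(t)\ge\sup Z^U-\varepsilon$. For $j\in U$, let $s\ge t_0$ be the last empty time of $f_j$ up to $t$. By (7) and (2),

$$
-\varepsilon\le Z^U(t)-Z^U(s)\le(C-a_U)\left(\tau\Big(\frac{D_j(s,t)}{q_j}+1\Big)-(t-s)\right).
$$

This bounds $t-s$. Using $z_j(s)\le0$, (6) and $a_j\tau\le q_j$, we obtain

$$
z_j(t)\le a_j(t-s)-D_j(s,t)\le a_j\tau+\frac{a_j\varepsilon}{C-a_U}.
$$

Sum over $j\in U$, use $z_0\le0$, and let $\varepsilon\to0$. ∎

To treat both kinds of service curves together, fix $\sigma\in\{q_i,p_i\}$. The two choices coincide if $f_i$ has a constant packet size. Assume that the flows $j\in S$ have token buckets $\gamma_{r_j,b_j}$ with $r_S<C$, and define the *nominal round length*

$$
\tau_M:=\frac{W_M}{C-r_S},\qquad\text{where } W_M:=\sigma+Q_M .
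$$

We call $M$ *closed* if $r_j\tau_M\le q_j$ for all $j\in S$. In words, every subtracted flow keeps up with its rate even when it sends its smallest packets. This is the counterpart of the feasible subsets in [BL18].

**Proposition 6 (Closed Sets).** Let $M$ be closed, and put

$$
R:=\frac{q_i}{\tau_M},\qquad L:=\frac{CT+b_S+C\tau_M}{C-r_S}.
$$

Then $\beta_{R,L}$ is a service curve for $f_i$ if $\sigma=q_i$, and a strict service curve if $\sigma=p_i$. The arrivals of the flows in $M$ are arbitrary.

*Proof.* Write $\tau=\tau_M$ and $\varphi=q_i/W_M\le1$. Then

$$
R=\varphi(C-r_S),\qquad RL=\varphi\,(CT+b_S+r_S\tau+W_M).
$$

Let $(s,t]$ be a nonempty backlogged period of $f_i$, and let $t_0\le s$ be the last empty time of the aggregate up to $t$. Take $a_j=r_j$ for $j\in S$ and $a_i=R$.

By (2), $D_M(s,t)\le D_i(s,t)/\varphi+Q_M$. We insert this and $Z^S(t)\ge-CT-b_S$ into (7) with $U=S$. The result is

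$$
D_i(s,t)\ge R(t-s)-\varphi\big(Z^S(s)+CT+b_S+Q_M\big).
\tag{8}
$$

*Case $\sigma=p_i$.* Lemma 5 applies to $U=S$ and gives $Z^S(s)\le r_S\tau$. Then (8) yields $D_i(s,t)\ge R(t-s-L)$.

*Case $\sigma=q_i$.* Given $t$, let $s$ be the last empty time of $f_i$ up to $t$. If $t-s\le L$, then $D_i(t)\ge A_i(s)=A_i(s)+\beta_{R,L}(t-s)$, as required.

Otherwise, apply Lemma 5 to $U=S\cup\{i\}$. Its hypotheses hold because $R\tau=q_i$ and $(C-r_S-R)\tau=Q_M$. It gives $Z^S(s)\le r_S\tau+q_i-z_i(s)$. Since $z_i(s)\le0$ and $\varphi\le1$, inequality (8) implies

$$
\begin{aligned}
D_i(t)&\ge D_i(s)+\varphi z_i(s)+R(t-s-L)\\
&\ge D_i(s)+z_i(s)+R(t-s-L)\\
&=\inf_{t_0\le u\le s}\{A_i(u)+\beta_{R,L}(t-u)\}.
\end{aligned}
$$

This is the service curve property. ∎

For a closed set and $\sigma=q_i$, the rate is exactly $R_M$. A set that is not closed has to be enlarged, and the next theorem bounds the cost of doing so.

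**Theorem 7 (Guaranteed Traffic-Aware Rate).** Let a cyclic scheduler have strict service curve $\beta_{C,T}$, and let $i\in M$. Assume that the flows $j\in S$ have token buckets $\gamma_{r_j,b_j}$ with $\rho=r_S/C<1$, and that $l_j^{\max}\le\theta\,l_j^{\min}$. Assume further that $r_j/q_j$ takes at most $m\ge1$ distinct values on $S$, as it does when $|S|\le m$.

For any $K\ge K_m(\theta,\rho)$, in particular for $K=K_\infty(\theta,\rho)$, put

$$
R:=\frac{q_i}{W_M}\cdot\frac{C(1-\rho)}{K},\qquad
L:=\frac{CT+b_S+KW_M/(1-\rho)}{C(1-\rho)}.
\tag{9}
$$

Then $\beta_{R,L}$ is a service curve for $f_i$ if $\sigma=q_i$, and a strict service curve if $\sigma=p_i$. The arrivals of the flows in $M$ are arbitrary.

*Proof.* Start from $M$. As long as the current set is not closed, move into it the set $J$ of all outside flows with $r_j\tau>q_j$, where $\tau$ is the current nominal round length. Each step removes at least one value of $r_j/q_j$ from the outside flows. After at most $m$ steps, we reach a closed set $M^*$.

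Consider one step. Let $c$ and $c'=c+r_J$ be the denominators of the round length before and after it. Since $p_J\le\theta q_J\le\theta r_J\tau$, the new round length satisfies

$$
\tau'=\frac{c\tau+p_J}{c'}\le\Big(\theta-(\theta-1)\frac c{c'}\Big)\tau .
$$

Let $x_1,\dots,x_m\in(0,1]$ be the ratios $c/c'$, padded with ones if there are fewer than $m$ steps. Their product telescopes and is at least $1-\rho$. Two applications of the inequality of arithmetic and geometric means give

$$
\frac{\tau_{M^*}}{\tau_M}\le\prod_{k=1}^m\big(\theta-(\theta-1)x_k\big)
\le\Big(\theta-\frac{\theta-1}{m}\sum_{k=1}^mx_k\Big)^m\le K_m(\theta,\rho).
$$

Now apply Proposition 6 to $M^*$. Its rate is at least $q_i/(K\tau_M)=R$. Its latency is at most $L$, because $C\tau_{M^*}\le KW_M/(1-\rho)$ and $\mathcal N\setminus M^*\subset S$.

Finally, $1+(\theta-1)(1-x)\le e^{(\theta-1)(1-x)}\le x^{1-\theta}$ for $0<x\le1$. Taking $x=(1-\rho)^{1/m}$ shows that $K_m\le K_\infty$. ∎

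With $\sigma=q_i$, the flow of interest is thus guaranteed the rate

$$
\frac{R_M}{K_m}\ \ge\ \frac{q_i}{q_i+Q_M}\,C(1-\rho)^\theta .
$$

If $f_i$ has a token bucket with $r_i\le R_M/K_m$, Theorem 2 bounds its delay by

$$
K_m\,d_M(b_i)+\frac{K_m\,(q_i+Q_M)}{C(1-\rho)^2}.
\tag{10}
$$

The second term does not depend on any burst. If the weights are chosen so that $q_j$ is proportional to $r_j$ on $S$, then $m=1$ and the factor is only $1+(\theta-1)\rho$.

### 4.3 A cascade that attains the bound

We now show that the steps of the preceding proof can all take place on one sample path. Let the server have constant rate $C$. Let $S=\{1,\dots,m\}$, with $r_j>0$, $r_S<C$ and $b_j=l_j^{\max}$. Let $M\setminus\{i\}$ be nonempty, and call its flows *seeds*. For $J\subset S$, define

$$
\tau(J):=\frac{Q_M+p_J}{C-r_{S\setminus J}},\qquad \tau_j:=\tau(\{1,\dots,j\}),\qquad\tau_0:=\tau(\emptyset).
$$

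**Lemma 8 (Cascade).** Let $w_i=1$, and assume that

$$
\frac{q_1}{r_1}\le\dots\le\frac{q_m}{r_m}
\qquad\text{and}\qquad
\frac{q_j}{r_j}<\tau_{j-1}\quad(j=1,\dots,m).
\tag{11}
$$

For every cyclic scheduler and every integer $v\ge2$, there is a sample path with the following properties.

- The flows in $S$ obey their token buckets.
- Each seed releases one finite batch at time $0$.
- Flow $f_i$ releases one batch of $v$ packets of minimum size, and the last of them has delay greater than $(v-1)Q_{\mathcal N}/C$.

*Proof.* **Step 1: some flow is always overloaded.** Let $J\subsetneq S$, and let $j$ be the smallest index in $S\setminus J$. Then $\tau(J)$ is a weighted average of $\tau_{j-1}$, with positive weight, and of the ratios $p_k/r_k$ for $k\in J$ with $k>j$. These ratios are at least $q_j/r_j$, so (11) gives

$$
r_j\,\tau(J)>q_j .
\tag{12}
$$

**Step 2: sources and switching.** For now, give each seed an infinite supply of maximum-size packets at time $0$, and keep $f_i$ silent.

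If a flow $j\in S$ has packet sizes $\ell_1,\ell_2,\dots$, it releases its $a$-th packet at time $(\ell_1+\dots+\ell_a)/r_j$. Whatever the sizes, this gives

$$
r_jt-l_j^{\max}\le A_j(t)\le r_jt ,
$$

so the token bucket is obeyed. The *deficit* $e_j(t):=r_jt-D_j(t)$ is nonnegative and decreases at rate at most $C$. Flow $f_j$ is backlogged whenever $e_j>\bar l:=\max_k l_k^{\max}$.

Initially, all packets of the flows in $S$ have minimum size. To *switch* $f_j$ at time $t$ means to give maximum size to all its packets whose transmission has not started before $t$.

Switching leaves the schedule before $t$ unchanged. Indeed, packets started before $t$ keep their sizes and release times, and all other packets are released no earlier than before. By induction over the slots visited before $t$, a skipped slot is still skipped and a used slot carries the same packet. In particular, the deficits at time $t$ do not change. Switching is only a device for defining the final arrival sequence, in which each flow of $S$ sends small packets first and large packets afterwards.

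**Step 3: loading one more flow.** We claim that for every $y>0$ there is an $X(y)>0$ with the following property. Suppose that exactly the flows in $J\subsetneq S$ have been switched by time $t$, and that they stay backlogged in $(t,t+X(y)]$. Then, without further switches, some flow in $S\setminus J$ has deficit at least $y$ at time $t+X(y)$.

Suppose this fails for an interval of length $X$. Then $D_k(t,t+X)\ge r_kX-y$ for all $k\in S\setminus J$. Take $j$ as in (12). This flow transmits at least $(r_jX-y)/l_j^{\min}$ packets. Every seed and every flow in $J$ is backlogged, and starts only maximum-size packets from time $t$ on. By Lemma 3, each such flow $f_k$ sends at least

$$
p_k\Big(\frac{r_jX-y}{q_j}-1\Big)
$$

data. Adding the departures of all cross-flows gives

$$
CX\ge(Q_M+p_J)\Big(\frac{r_jX-y}{q_j}-1\Big)+r_{S\setminus J}X-my .
$$

By (12), the coefficient of $X$ on the right exceeds $C$. The inequality therefore fails once $X$ exceeds a threshold that depends only on $y$, $J$ and the system parameters. There are finitely many sets $J$, so the claim follows.

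**Step 4: loading all flows.** Put $X^*:=(v-1)Q_{\mathcal N}/C$. Define backwards

$$
y_m:=CX^*+2\bar l,\qquad y_{h-1}:=y_h+CX(y_h)\quad(h=m,\dots,1).
$$

We show by induction on $h$ that we can reach a time at which exactly $h$ flows are switched, each with deficit at least $y_h$. For $h=0$, take time $0$.

Given such a time for $h-1$, wait for $X(y_h)$. The switched flows keep deficits of at least $y_h>\bar l$, so they stay backlogged. By Step 3, a further flow then has deficit at least $y_h$, and we switch it. This completes the induction. Let $t^*$ be the time obtained for $h=m$.

**Step 5: the delayed batch.** Let $f_i$ release its $v$ packets at $t^*$. By the choice of $y_m$, all cross-flows are backlogged in $(t^*,t^*+X^*]$. If the batch were completed in this interval, Lemma 3 would make each cross-flow $f_k$ send at least $(v-1)p_k$ data in it. Together with the batch, this exceeds $CX^*$, which is impossible.

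Finally, replace the infinite supply of each seed by a finite batch of more than $C(t^*+X^*)+\bar l$ data. The schedule up to $t^*+X^*$ is unaffected. ∎

**Theorem 9 (Matching Lower Bound on the Delay).** Fix a constant server rate $C$, and let $\theta>1$ and $0<\rho<1$. Let $K'>0$ satisfy one of the following:

1. $K'<K_m(\theta,\rho)$ for a given $m\ge1$;
2. $K'<K_\infty(\theta,\rho)$.

Then there is a system, with a set $M\ni i$ and token buckets of total rate $\rho C$ on $S$, in which $f_i$ has packet size $1$ and the cross-flows have packet sizes $1$ and $\theta$. In case 1 it has $|S|=m$, and in case 2 all weights equal $1$. For every cyclic scheduler and every sufficiently large integer $b_i$, it has a sample path on which

- $f_i$ releases one batch of $b_i$ packets,
- each other flow in $M$ releases one finite batch, and
- a packet of $f_i$ has delay greater than $K'\,d_M(b_i)$.

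*Proof.* Put $g:=1-\rho$, $w_i=1$, and $b_j=\theta$ for $j\in S$. In both cases we choose numbers $g=g_0<g_1<\dots<g_m=1$ and set $r_j:=C(g_j-g_{j-1})$. Then $r_S=\rho C$, $q_j=w_j$, and

$$
\tau_j=\frac{Q_M+\theta(w_1+\dots+w_j)}{Cg_j}.
$$

As $v=b_i\to\infty$, the lower bound of Lemma 8 divided by $d_M(v)$ tends to

$$
\Lambda:=\frac{g\,Q_{\mathcal N}}{1+Q_M}.
$$

It therefore suffices to satisfy (11) with $\Lambda>K'$.

*Case 1.* Use one seed, of weight $w$. Set $g_j:=g^{(m-j)/m}$ and define recursively

$$
w_j:=\lceil r_j\tau_{j-1}\rceil-1 .
$$

Then $q_j/r_j<\tau_{j-1}$. Let $w\to\infty$. By induction on $j$, we have $\tau_{j-1}\to\infty$, $w_j/(r_j\tau_{j-1})\to1$, and

$$
\frac{\tau_j}{\tau_{j-1}}\to\frac{g_{j-1}+\theta(g_j-g_{j-1})}{g_j}=\theta-(\theta-1)g^{1/m}>1 .
$$

For large $w$, the weights are thus positive and $q_j/r_j$ increases with $j$. Hence (11) holds. Since $Q_{\mathcal N}=C\tau_m$ and $Q_M=Cg\tau_0$, we get $\Lambda\to K_m(\theta,\rho)$.

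*Case 2.* Choose $1<\eta<\theta$ with $g^{1-\eta}>K'$. Use $k$ seeds and $m:=\lceil kg^{-\eta}\rceil-k$ flows in $S$, all of weight $1$. Define $\eta_k$ by $g=(k/(k+m))^{1/\eta_k}$. Then $\eta_k\ge\eta$, and $\eta_k\to\eta$ as $k\to\infty$. Set

$$
g_j:=\Big(\frac{k+j}{k+m}\Big)^{1/\eta_k}.
$$

By concavity, $r_j$ decreases with $j$, so $q_j/r_j$ increases. Using $x-1\ge\ln x\ge1-1/x$, we find

$$
r_j\tau_{j-1}=\theta(k+j-1)\Big(\frac{g_j}{g_{j-1}}-1\Big)
\ge\frac{\theta(k+j-1)}{\eta_k(k+j)}\ge\frac{\theta k}{\eta_k(k+1)}.
$$

For large $k$, this exceeds $1=q_j$, so (11) holds. Finally,

$$
\Lambda=\frac{g\,\theta(k+m)}{1+\theta k}\to g^{1-\eta}>K' .\qquad∎
$$

On these sample paths, the flows in $M$ obey token buckets with arbitrarily small rates. The systems are therefore stable, with utilization as close to $\rho$ as we like, and (10) applies to them. Hence the factor $K_m$ in (10) cannot be lowered. Likewise, no rate above $R_M/K_m$ can be promised in general with a latency that is independent of the bursts in $M$.

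For fixed $m$, we have $K_m\to\theta^m$ as $\rho\to1$. The error of WRR M can thus be exponential in the number of flows.

### 4.4 The capacity needed to repair WRR M

The delay factor is unbounded as $\rho\to1$. In contrast, a fixed fraction of the capacity compensates for it at every load. For $\theta>1$, define

$$
\kappa(\theta):=\min_{0\le\rho\le1}\big\{\rho+(1-\rho)^\theta\big\}=1-(\theta-1)\,\theta^{-\theta/(\theta-1)}.
$$

The minimum is attained at $1-\rho=\theta^{-1/(\theta-1)}$. For integer $\theta$, the reciprocal $1/\kappa(\theta)$ is also the price of anarchy of selfish routing with polynomial latencies of degree $\theta-1$ [Rou03].

**Corollary 10 (Optimal Repair of WRR M).** Let a cyclic scheduler have strict service curve $\beta$. Let $\theta>1$, and let $l_j^{\max}\le\theta\,l_j^{\min}$ for all cross-flows. With $\kappa=\kappa(\theta)$, put

$$
\beta^i_M(t):=\frac{q_i}{\sigma+Q_M}\Big[\kappa\,\beta(t)-\sum_{k\notin M}\alpha_k(t)-\frac{\sigma+Q_M}{1-\kappa}\Big]^+ .
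$$

1. Let $\sigma=q_i$. If $\beta$ is a rate-latency curve and the $\alpha_k$ are token buckets, then each $\beta^i_M$ is a service curve for $f_i$.
2. Let $\sigma=p_i$. If $\beta$ is convex and the $\alpha_k$ are concave, then $\max_{M\ni i}\beta^i_M$ is a strict service curve for $f_i$.
3. Both statements fail if the multiplier of $\beta$ is any $\kappa'>\kappa$. They fail even for plain round robin with $p_i=q_i$, and even if the last term in the bracket is replaced by any finite penalty independent of the bursts in $M$.

*Proof of 1.* We show, for either value of $\sigma$, that $\beta^i_M$ lies below the curve (9) with $K=K_\infty$. Let $\beta=\beta_{C,T}$ and $g=1-\rho$. If the bracket is never positive, there is nothing to prove.

Let the bracket be positive at $t$. Then $t>T$ and $\kappa(t-T)>\rho t$. Hence $\rho<\kappa$, that is, $g>1-\kappa$. Since $(\kappa-\rho)/g\le\kappa$ and $\kappa-\rho\le g^\theta$,

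$$
0<\kappa(t-T)-\rho t\le(\kappa-\rho)(t-T/g)\le g^\theta(t-T/g).
$$

With $R$ and $L$ from (9), it follows that

$$
R(t-L)=\frac{q_i}{W_M}\Big(Cg^\theta(t-T/g)-g^{\theta-1}b_S-\frac{W_M}{g}\Big)\ge\beta^i_M(t).
$$

Theorem 7 completes the proof. ∎

*Proof of 2.* We use the tangent argument of [BL18]. Fix $M$ and a backlogged period of $f_i$ of length $x>0$ with $\beta^i_M(x)>0$. Supporting lines at $x$ give token buckets $\gamma_{r_k,b_k}\ge\alpha_k$ and a rate-latency curve $\beta_{C,T}\le\beta$, all with equality at $x$. The sample path also obeys these curves. By the preceding proof with $\sigma=p_i$, flow $f_i$ receives at least $\beta^i_M(x)$ data in the period. ∎

*Proof of 3.* Let $\rho$ attain the minimum that defines $\kappa$, and put $g=1-\rho$. Then $\kappa'-\rho>g^\theta$, so we can choose $K'$ with

$$
\frac{g}{\kappa'-\rho}<K'<g^{1-\theta}.
$$

Take the system of Theorem 9, case 2. The modified term for $M$ is a rate-latency curve with rate $R'=R_M(\kappa'-\rho)/g>R_M/K'$. Its latency $L'$ is independent of the bursts in $M$. If it were a service curve, the delay would be at most $L'+b_i/R'$. For large $b_i$, this is less than $K'd_M(b_i)$, which contradicts Theorem 9. ∎

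## 5 Numerical Evaluation

### 5.1 Impact of packet sizes and of the number of cross-flows

Table 1 evaluates (1) at $\rho=0.7$. Its second row uses the packet sizes from the experiments in [CNS22], and its third row uses Ethernet frame sizes.

| $\theta$ | $K_1$ | $K_2$ | $K_6$ | $K_\infty$ | $\kappa(\theta)$ |
|---|---|---|---|---|---|
| $2$ | 1.70 | 2.11 | 2.72 | 3.33 | 0.750 |
| $1500/576$ | 2.12 | 2.98 | 4.64 | 6.90 | 0.661 |
| $1518/64$ | 16.9 | 127 | $1.8\cdot10^{4}$ | $7.6\cdot10^{11}$ | 0.167 |

*Table 1: Worst-case loss factors at $\rho=0.7$, and the load-independent capacity multiplier.*

With one seed and the flow of interest, $K_6$ corresponds to a port with eight queues. The factors are suprema over weights, rates and bursts, and approaching them may require very large seed bursts.

### 5.2 Impact of burst sizes

A single step of the cascade is already visible with moderate bursts. Take plain round robin over $f_1,f_2,f_3$ with $C=1$ and $i=2$.

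- The seed $f_1$ releases 617 packets of size 9 at time $0$.
- Flow $f_3$ has token bucket $\gamma_{1/5,\,9}$. Paced as in Lemma 8, it sends 517 packets of size 1 and then packets of size 9.
- Flow $f_2$ releases 100 packets of size 1 at time 5170.

The first 517 rounds have length 10. The $a$-th large packet of $f_3$ arrives at time $2585+45a$. For $a\le99$, this precedes its slot at time $5161+19a$. The last packet of $f_2$ therefore has delay $99\cdot19+10=1891$. For $M=\{1,2\}$, WRR M promises $1272.5$.

### 5.3 A configuration without loss of rate

Consider the $(7,1,1)$ scenario of [CNS22], with $C=100$ Mbit/s. Let $M$ consist of the flow of interest and the high-burstiness flow. With $\sigma=q_i$ we get $\tau_M=2.16$ ms. Every subtracted flow has $r_j\tau_M=15120$ bits and $q_j\ge18432$ bits, so $M$ is closed.

Proposition 6 gives a delay bound of 313.2 ms, whatever the high-burstiness flow sends. The corresponding term of WRR M gives 309.9 ms. On a given system, Proposition 6 or the methods of [CNS-E, Bou] may thus improve on the closed form (9). Theorem 9 shows that no method can improve its rate uniformly.

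## 6 Conclusion

We have determined the worst-case price of variable packet sizes in the traffic-aware analysis of (interleaved) weighted round robin. Suppose that token-bucket flows of load $\rho$ and packet size range $\theta$ are subtracted, while the other flows may be arbitrarily bursty. Then the flow of interest is guaranteed its weighted share of $C(1-\rho)^\theta$, and in general no more. We also obtained the exact loss for each number of subtracted flows, and the largest capacity multiplier that repairs WRR M.

Our extremal examples use seed bursts that are much larger than the burst of the flow of interest. It remains open how large the loss can be when the ratio between these bursts is bounded.
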